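\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{Remark}{Remark}
\newtheorem*{Remarks}{Remarks}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xm}{\bm{x}^{\mathrm m}}
\newcommand{\xs}{\bm{x}^{\mathrm s}}
\newcommand{\am}{\alpha_{\mathrm m}}
\newcommand{\as}{\alpha_{\mathrm s}}

\begin{document}

\title{A Sharp 3 dB Threshold for Keyless Covert Communication over AWGN Channels by Probing and Weak Covert Discussion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covert codes for AWGN channels rely on a secret key when the adversary is less noisy than the receiver. This paper asks when two parties can do without a key if they have no public channel, so that every exchange between them must itself be covert. Let $r$ be the ratio of the adversary's noise variance to the receiver's on the main link, all noises being independent. The transmitter sends a probe on this link, the parties hold a discussion of any number of rounds on a Gaussian side link, and the transmitter sends a final block on the main link. Under a total variation distance (TVD) constraint, we prove that such protocols carry unboundedly many messages for every side link, however weak, if and only if $r\ge 1/2$. For $r>1/2$, one reply suffices to send $n^{\nu}$ nats in $n$ channel uses, for any $\nu<(2r-1)/(4r+2)$ and large $n$. For $r<1/2$ and a sufficiently weak side link, the number of messages is bounded uniformly in the blocklength whenever the error probability and the TVD sum to less than one. If the main link may be used adaptively at all times, the threshold is still exactly $1/2$ under a $\chi^2$ constraint. Under TVD we then locate it only between $1/4$ and $1/2$.
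\end{abstract}

\section{Introduction}

In covert communication, Alice sends a message to Bob while an adversary, Willie, should be unable to tell that anything was sent. Over AWGN channels and discrete memoryless channels, the throughput obeys the square root law: on the order of $\sqrt n$ bits can be hidden in $n$ channel uses \cite{Bash,Wang,Bloch}. Yu, Wei and Luo \cite{Yu} bounded this throughput at finite blocklength, for AWGN channels with equal noise at Bob and Willie and a constraint on the total variation distance (TVD). Higher order expansions are studied in \cite{TB1,Zhang,Yu2}.

The scheme of \cite{Yu} keeps its codebook secret from Willie, and the origin of that secret is left aside. A one-way link needs no key when Bob has the better channel, but it does need one when Willie has \cite{Che,Bloch}. Hence, before any throughput formula applies against a strong adversary, the parties must obtain a first secret without being noticed.

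In secrecy problems, public discussion can overcome an eavesdropper's advantage \cite{Maurer}. Tahmasbi and Bloch \cite{TB2} brought this idea to covert key generation: Alice sends a covert random signal and Bob answers on a noiseless public channel. His answer has to look random, but its presence is not hidden. Arrazola and Amiri \cite{Arrazola} expand an existing key under a computational assumption. Erdo\u{g}an et al.\ \cite{Erdogan} find the keyless covert capacity region of a class of two-way channels in which the users have the better links, and remark that cooperation could supply a key to a user with no advantage. These works do not tell us how large an advantage can be overcome when there is no key, no public channel and no computational limit on Willie.

We answer this question when the public channel is replaced by a Gaussian side link which is subject to the covert constraint, and on which Willie's advantage may be arbitrarily large. The answer is a factor of two in noise variance, or 3 dB. The reason is that Alice can notice Bob's reply only if two copies of Bob, who hear the same probe through independent noises, would give correlated replies. Two such copies together form a receiver with half of Bob's noise variance, and it is this receiver that Willie must outperform. Writing $r$ for the ratio of Willie's noise variance to Bob's on the main link, our contributions are as follows.
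\begin{itemize}
\item For $r<1/2$ and a sufficiently weak side link, we prove a strong converse under TVD for protocols consisting of a probe, a two-way discussion and a final block (Theorem~\ref{T1}). The bound on the number of messages does not depend on the blocklength, the power or the number of rounds.
\item For fully adaptive protocols and a sufficiently weak side link, we prove the same conclusion for $r<1/2$ under a $\chi^2$ constraint, and for $r<1/4$ under TVD (Theorem~\ref{T2}).
\item For $r>1/2$ and every side link, a protocol with one reply carries polynomially many bits under both constraints (Theorem~\ref{T3}).
\item Under TVD, each fixed side link permits unboundedly many messages at $r=1/2$ and slightly below (Theorem~\ref{T4}). Thus the weakness required in Theorem~\ref{T1} must depend on $r$.
\end{itemize}
For fully adaptive protocols under TVD, the range $1/4\le r<1/2$ is not settled here.

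Several ideas are borrowed. Our signals are sparse Gaussian mixtures, whose detection boundary is due to Ingster \cite{Ingster} and Donoho and Jin \cite{DJ}. The converse uses two copies of each party, in the spirit of the four-cycle criterion for quasi-random graphs \cite{CGW}. It builds them by conditionally independent copying, as in the entropy approach to Sidorenko's conjecture \cite{Szegedy}. Lemma~\ref{Loverlap} is an entropic relative of Kahane's one-half exponential moment condition for random shifts of Gaussian measure, which is discussed in \cite{Shamov}.

Section II gives the model. Section III contains general inequalities for Gaussian observations. The converse and achievability bounds are in Sections IV and V. They are combined in Section VI, and Section VII concludes.

\section{The Channel Model}

Logarithms are natural. A public schedule assigns each of $n$ slots to the \emph{main link}, from Alice to Bob, or to one of the two directions of the \emph{side link}. If $t_i\in\mathbb{R}$ is sent in slot $i$, the other party and Willie respectively observe
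\begin{equation}
y_i=t_i+N_i,\qquad
z_i=\begin{cases} t_i/\sqrt r+N_i' & \text{on the main link},\\ t_i/\sqrt\rho+N_i' & \text{on the side link},\end{cases}
\end{equation}
where all $N_i,N_i'$ are independent $\mathcal N(0,1)$. Thus $r>0$ and $\rho>0$ are the ratios of Willie's noise variance to that of the intended receiver. The side link is \emph{weak} when $\rho$ is small. The main link of \cite{Yu} has $r=1$.

Alice and Bob have independent private random variables $\omega_A$ and $\omega_B$ with values in standard Borel spaces. The message $W$ is uniform on $\{1,\dots,M\}$ and is part of $\omega_A$. They share no key, and Willie knows the protocol. Each input is a measurable function of the sender's private variable and of the symbols that the sender has received so far. There is no power constraint. The final \emph{views} are
\[
A=(\omega_A,\bm y_A),\qquad B=(\omega_B,\bm y_B),
\]
where $\bm y_A$ and $\bm y_B$ collect the received symbols. Bob computes $\hat W$ from $B$, and we require $\PP[\hat W\ne W]\le\epsilon$. Our achievability bounds also hold for the maximal probability of error.

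Write $\bm x=(\xm,\xs)$ for Alice's inputs on the main and side links, and $\bm v$ for Bob's inputs. They are functions of $A$ and of $B$, respectively. Throughout, $\gamma$ is the standard Gaussian law of the appropriate dimension, and $G\sim\gamma$ is independent of everything else. Willie's observation has law $\PP_0=\gamma$ when both parties are silent. Otherwise it has the law $\PP_1$ of
\begin{equation}\label{theta}
\Theta+G,\qquad \Theta=\left(\xm/\sqrt r,\ \xs/\sqrt\rho,\ \bm v/\sqrt\rho\right).
\end{equation}
The covert constraint is
\[
V_T(\PP_1,\PP_0)=\sup_{\mathsf S}|\PP_1(\mathsf S)-\PP_0(\mathsf S)|\le\delta .
\]
We also consider the constraint $\chi^2(\PP_1\|\PP_0)\le\delta$. Recall that $V_T\le\frac12\sqrt{\chi^2}$ and that
\begin{equation}\label{chi}
1+\chi^2(\PP_1\|\PP_0)=\E\exp\ip{\Theta}{\Theta'}
\end{equation}
for an independent copy $\Theta'$ of $\Theta$.

A \emph{probe protocol} is one whose main link slots form two blocks: the \emph{probe} at the very beginning and the \emph{final block} at the very end. Between them, the side link may be used in both directions any number of times. This includes every three-pass protocol in which Alice speaks on the main link, Bob replies, and Alice speaks on the main link again. Main link inputs that depend only on $\omega_A$ can always be moved into the probe.

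\section{General Results on Gaussian Observations}

\subsection{Preliminary}

For a random vector $Z$, write $D(Z)=D(P_Z\|\gamma)$ and $D(Z|U)=\E D(P_{Z|U}\|\gamma)$. We often use the Donsker--Varadhan inequality
\begin{equation}\label{DV}
\E_R\,g\le D(R\|P)+\log\E_P\,e^{g}.
\end{equation}

\subsection{Two Divergence Inequalities}

The first lemma says that signals which are hard to detect can be aligned only by a coupling with large mutual information.

\begin{Lemma}\label{Loverlap}
For any jointly distributed bounded random vectors $\theta,\theta'$ in $\mathbb R^d$,
\begin{equation}
\E\ip{\theta}{\theta'}\le 2I(\theta;\theta')+D(\theta+G)+D(\theta'+G).
\end{equation}
\end{Lemma}

\begin{proof}
For $0\le t\le1$, let $Y_t$ be $t\theta'$ plus an independent standard Brownian motion. Put
\[
m_t=\E[\theta'\mid\theta,Y_{[0,t]}],\qquad K=\frac12\int_0^1\E\|m_t\|^2dt,\qquad V=Y_1-\int_0^1m_t\,dt .
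\]
By the innovations theorem \cite[Ch.~7]{LS}, $V$ has law $\gamma$ and is independent of $\theta$. Duncan's formula \cite{Duncan} gives
\[
I(\theta';Y_{[0,1]}\mid\theta)=\frac12\int_0^1\E\|\theta'-m_t\|^2dt=\frac12\E\|\theta'\|^2-K .
\]
Since $Y_1$ is a sufficient statistic for $\theta'$, the left side also equals $\frac12\E\|\theta'\|^2-D(Y_1|\theta)$. Hence
\begin{equation}\label{K}
K=D(Y_1|\theta)=I(\theta;Y_1)+D(Y_1)\le I(\theta;\theta')+D(\theta'+G).
\end{equation}

Now let $Z=\theta+V$, which has the law of $\theta+G$. Apply (\ref{DV}) to $(\theta',Z)$ with reference law $P_{\theta'}\times\gamma$. As $Z$ is a function of $(\theta,Y_{[0,1]})$,
\[
\E\ip{\theta'}{Z}-\tfrac12\E\|\theta'\|^2\le I(\theta';Z)+D(Z)\le I(\theta;\theta')+\tfrac12\E\|\theta'\|^2-K+D(\theta+G).
\]
On the other hand, $\E\ip{\theta'}{Z}=\E\ip{\theta}{\theta'}+\E\|\theta'\|^2-2K$. Therefore $\E\ip{\theta}{\theta'}\le I(\theta;\theta')+K+D(\theta+G)$, and (\ref{K}) completes the proof.
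\end{proof}

\begin{Lemma}\label{Ldrift}
Let $Y$ be a bounded random vector, $U$ a random element, and $\mu=\mu(U)$ a bounded vector. Then
\begin{equation}
\sqrt{D(Y)}\le\sqrt{\E D\big(P_{Y|U}\,\|\,\mathcal N(\mu,\bm I)\big)}+\sqrt{\tfrac12\E\big\|\E[\mu|Y]\big\|^2}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,G$. Let $f_t$ be its density with respect to $\gamma$, and $f_t^U$ its conditional density given $U$. De Bruijn's identity \cite[Ch.~5]{BGL} states that
\[
D(Y)=\int_0^\infty\E\|\nabla\log f_t(Y_t)\|^2dt .
\]
Applied to $Y-\mu$ given $U$, it gives
\[
\E D\big(P_{Y|U}\,\|\,\mathcal N(\mu,\bm I)\big)=\int_0^\infty\E\|\psi_t\|^2dt,\qquad \psi_t=\nabla\log f_t^U(Y_t)-e^{-t}\mu .
\]
Since $f_t=\E f_t^U$, we have $\nabla\log f_t(Y_t)=\E[\psi_t|Y_t]+e^{-t}\E[\mu|Y_t]$. The claim follows from Minkowski's inequality, Jensen's inequality and the Markov chain $U-Y-Y_t$.
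\end{proof}

\subsection{Hidden Vectors}

For $b\ge1$ and $0<c\le1$, call a random vector $\theta$ \emph{$(b,c)$-hidden} if
\[
\PP[\theta+G\in\mathsf S]\le b\,\gamma(\mathsf S)^c\quad\text{for every Borel set }\mathsf S .
\]

\begin{Lemma}\label{Lhidden}
Let $\theta$ be $(b,c)$-hidden.
\begin{enumerate}
\item[(i)] If the matrix $\bm\Lambda$ has operator norm at most one, then $\bm\Lambda\theta$ is $(b,c)$-hidden.
\item[(ii)] If $\theta'$ is an independent copy of $\theta$, then $\theta+\theta'$ is $(b^2,c^2)$-hidden.
\item[(iii)] Every random vector $Z$ satisfies $D(Z)\le(1+\frac2c)D(P_Z\|P_{\theta+G})+\frac2c\log(2b)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The sum of $\bm\Lambda\theta$ and standard Gaussian noise has the law of $\bm\Lambda(\theta+G)+G'$, with an independent $G'\sim\m\relax\mathcal N(\bm0,\bm I-\bm\Lambda\bm\Lambda^T)$. Conditioning on $G'$ and using the concavity of $t\mapsto t^c$ proves (i). Conditioning on $\theta'$ proves (ii) in the same way.

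For (iii), let $f$ be the density of $\theta+G$ with respect to $\gamma$. Since $\gamma(f>t)\le1/t$, we have $\PP[f(\theta+G)>t]\le bt^{-c}$. Therefore $\E f(\theta+G)^{c/2}\le2b$. Now write $D(Z)=D(P_Z\|P_{\theta+G})+\E\log f(Z)$ and apply (\ref{DV}) to $\frac c2\log f$.
\end{proof}

A bound on TVD does not control rare events. The next lemma gains that control by conditioning and by a slight attenuation.

\begin{Lemma}\label{LTV}
Suppose that $V_T(P_{\Theta+G},\gamma)\le\delta$, and let $0<\eta<1$. There is a set $\mathsf U$ with $\PP[\Theta\notin\mathsf U]\le(\delta+\eta)/(1-\eta)$ such that, for all $0<a<1$ and all Borel sets $\mathsf S$,
\begin{equation}
\PP[\Theta\in\mathsf U,\ a\Theta+G\in\mathsf S]\le\eta^{-2}\gamma(\mathsf S)^{1-a}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $f$ be the density of $\Theta+G$ with respect to $\gamma$, and define
\[
\mathsf U=\{\theta:\PP[f(\theta+G)\le1/\eta]\ge\eta\}.
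\]
The first claim follows from $\PP[f(\Theta+G)>1/\eta]\le\delta+\eta$.

Let $G'$ be an independent copy of $G$. Put $Z=\Theta+G$ and $Z'=aZ+\sqrt{1-a^2}\,G'$. By changing the law of $Z$ to $\gamma$,
\[
\PP[f(Z)\le1/\eta,\ Z'\in\mathsf S]\le\gamma(\mathsf S)/\eta .
\]
Borell's reverse hypercontractive inequality \cite{Borell} states that standard Gaussian vectors $G_1,G_2$, jointly Gaussian with cross-covariance $a\bm I$, satisfy
\[
\PP[G_1\in\mathsf S_1,\ G_2\in\mathsf S_2]\ge\big(\gamma(\mathsf S_1)\gamma(\mathsf S_2)\big)^{1/(1-a)}.
\]
Apply it to $Z-\Theta$ and $Z'-a\Theta$, given $\Theta$. With $p(\theta)=\PP[a\theta+G\in\mathsf S]$, we obtain
\[
\E\big[1_{\{\Theta\in\mathsf U\}}(\eta\,p(\Theta))^{1/(1-a)}\big]\le\gamma(\mathsf S)/\eta .
\]
Jensen's inequality finishes the proof.
\end{proof}

\section{Converse Bounds with a Weak Side Link}

\begin{Theorem}\label{T1}
For every $r<1/2$ there is $\rho_0=\rho_0(r)>0$ with the following property. If $\rho\le\rho_0$ and $\epsilon+\delta<1$, then every probe protocol with error probability at most $\epsilon$ and $V_T(\PP_1,\PP_0)\le\delta$ has $M\le M_0$, where $M_0<\infty$ depends only on $(r,\epsilon,\delta)$.
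\end{Theorem}

\begin{Theorem}\label{T2}
The same conclusion holds for all protocols of Section II in each of the following cases.
\begin{enumerate}
\item[(a)] $r<1/2$, and the constraint is $\chi^2(\PP_1\|\PP_0)\le\delta$. Here any $\epsilon<1$ and $\delta<\infty$ are allowed.
\item[(b)] $r<1/4$, and the constraint is $V_T(\PP_1,\PP_0)\le\delta$ with $\epsilon+\delta<1$.
\end{enumerate}
\end{Theorem}

Theorem~\ref{T1} is proved in this section and Theorem~\ref{T2} in Appendix A. Below, $C\ge1$ denotes constants that depend only on $r$, and $b\ge1$ denotes constants that depend only on $(r,\epsilon,\delta)$. Both may increase from line to line.

\subsection{Conditioning on a Good Event}\label{SA}

Fix $\sigma$ with $2<\sigma<1/r$. Choose $\eta>0$ so small that
\[
p_0\triangleq1-\epsilon-\frac{\delta+\eta}{1-\eta}-\eta>0 .
\]
Let $\mathsf F$ be the event that $\hat W=W$, that $\Theta$ lies in the set $\mathsf U$ of Lemma~\ref{LTV}, and that $\bm x,\bm v,\bm y_A,\bm y_B$ are bounded by a number so large that $\PP[\mathsf F]\ge p_0$. This number depends on the protocol, but it serves only to make all quantities finite.

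Let $\bar P$ be the law of $(A,B)$ given $\mathsf F$. Under $\bar P$, the message is a function of either view and has entropy at least $\log(p_0M)$. Use Lemma~\ref{LTV} with $a^2=\sigma r$ and with $a^2=1/2$, followed by Lemma~\ref{Lhidden}(i). It shows that under $\bar P$ each of
\begin{equation}\label{hid}
\sqrt\sigma\,\xm,\qquad \xs/\sqrt{2\rho},\qquad \bm v/\sqrt{2\rho}
\end{equation}
is $(b,c)$-hidden, with $c$ depending only on $r$.

Let $\QQ_A=P_{\omega_A}\times\gamma$ and $\QQ_B=P_{\omega_B}\times\gamma$ be the laws of the views of parties who hear only noise. For several jointly distributed views, $D(\cdot)$ denotes the divergence of their law from the corresponding product of $\QQ_A$'s and $\QQ_B$'s. For instance, $I(A_1;A_2)\le D(A_1A_2)$.

By (\ref{hid}), Lemma~\ref{Lhidden}(iii) and Lemma~\ref{Loverlap}, any coupling of views whose marginals are those of $\bar P$ satisfies
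\begin{align}
\E\ip{\xm_1}{\xm_2}&\le\kappa\,\big(D(A_1A_2)+b\big),\qquad \kappa\triangleq2/\sigma<1,\label{om}\\
\E\ip{\xs_1}{\xs_2}&\le4\rho\,\big(D(A_1A_2)+b\big),\label{os}\\
\E\ip{\bm v_1}{\bm v_2}&\le4\rho\,\big(D(B_1B_2)+b\big).\label{ov}
\end{align}

\subsection{Several Copies of Each Party}\label{SB}

Nothing in this subsection requires a probe protocol. Let $P^{j,k}$ be the law of the views of $j$ Alices and $k$ Bobs in the following experiment. Every copy has its own private variable and follows the protocol. It receives the \emph{sum} of the inputs of all copies of the other party, plus its own independent noise.

The true law $P^{1,1}$ has density
\[
L(A,B)=\exp\Big(\ip{\bm x}{\bm y_B}-\tfrac12\|\bm x\|^2+\ip{\bm v}{\bm y_A}-\tfrac12\|\bm v\|^2\Big)
\]
with respect to $\QQ_A\times\QQ_B$. Expanding the squares, we find that $P^{j,k}$ has density
\begin{equation}\label{dens}
\prod_{i,l}L(A_i,B_l)\cdot\exp\Big(-k\sum_{i<i'}\ip{\bm x_i}{\bm x_{i'}}-j\sum_{l<l'}\ip{\bm v_l}{\bm v_{l'}}\Big).
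\end{equation}

Call a law $R$ of $(A_1,A_2,B_1,B_2)$ a \emph{state} if it has three properties:
\begin{itemize}
\item each pair $(A_i,B_l)$ has law $\bar P$;
\item $R$ is invariant under exchanging the Alices, and under exchanging the Bobs;
\item $H(R)\triangleq D(A_1A_2B_1B_2)$ is finite.
\end{itemize}
For a state, define
\begin{align*}
\Delta&=D(R\|P^{2,2}), & q_x&=\E\ip{\bm x_1}{\bm x_2}, & q_v&=\E\ip{\bm v_1}{\bm v_2},\\
\am&=\E\|\E[\xm_1|B_1B_2]\|^2, & \as&=\E\|\E[\xs_1|B_1B_2]\|^2, & \beta&=\E\|\E[\bm v_1|A_1A_2]\|^2 .
\end{align*}
With $J=\E_{\bar P}\log L$, formula (\ref{dens}) gives
\begin{equation}\label{Delta}
\Delta=H-4J+2q_x+2q_v .
\end{equation}

Let $\mathcal AR$ be the state obtained by replacing $A_2$ with a conditionally independent copy of $A_1$ given $(B_1,B_2)$. Define $\mathcal BR$ in the same way, with the roles of the parties exchanged. Then
\begin{equation}\label{copy}
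\begin{aligned}
H(\mathcal AR)&=H(R)-I(A_1;A_2|B_1B_2), & q_x(\mathcal AR)&=\am(R)+\as(R), & q_v(\mathcal AR)&=q_v(R),\\
H(\mathcal BR)&=H(R)-I(B_1;B_2|A_1A_2), & q_v(\mathcal BR)&=\beta(R), & q_x(\mathcal BR)&=q_x(R).
\end{aligned}
\end{equation}

We start from the law $R_0$ of $(A_1,A_2,B)$ in which both pairs $(A_i,B)$ have law $\bar P$, and $A_1,A_2$ are independent given $B$. Under $R_0$, put
\[
D_0=D(A_1A_2),\quad \Delta_0=D(R_0\|P^{2,1}),\quad q_0=\E\ip{\bm x_1}{\bm x_2},\quad \beta_0=\E\|\E[\bm v|A_1A_2]\|^2 .
\]
The two Alices hold the same message. Moreover, $D(A_1A_2B)\le2D(A_1B)\le2J+2\log(1/p_0)$. Hence
\begin{equation}\label{start}
D_0\ge\log(p_0M),\qquad \Delta_0=D(A_1A_2B)-2J+q_0\le q_0+b .
\end{equation}

\begin{Lemma}\label{Lteam}
We have $\sqrt{D_0}\le\sqrt{\Delta_0}+\sqrt{\beta_0}$. For every state,
\begin{equation}\label{team}
\sqrt{D(A_1A_2)}\le\sqrt\Delta+2\sqrt\beta,\qquad \sqrt{D(B_1B_2)}\le\sqrt\Delta+2\sqrt{\am+\as}.
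\end{equation}
\end{Lemma}

\begin{proof}
By the chain rule, $\Delta$ is the sum of a term for the private variables and of one term $\Delta^{(i)}\ge0$ for each slot $i$. Likewise, $D(A_1A_2)$ is the sum of a term for the private variables, which is no larger, and of terms $D(Y_i|\mathcal H_i)$ over the slots in which the Bobs transmit. Here $Y_i\in\mathbb R^2$ is the pair received by the Alices, and $\mathcal H_i$ is their joint past.

Given $\mathcal H_i$, apply Lemma~\ref{Ldrift} with $U$ the past of all four copies and $\mu=(v_{1,i}+v_{2,i})(1,1)$. Since $(\mathcal H_i,Y_i)$ is a function of $(A_1,A_2)$, we get
\begin{equation}\label{slot}
\sqrt{D(Y_i|\mathcal H_i)}\le\sqrt{\Delta^{(i)}}+2\sqrt{\E\big(\E[v_{1,i}|A_1A_2]\big)^2}.
\end{equation}
Minkowski's inequality over the slots gives the first bound in (\ref{team}), and the second is symmetric. For $R_0$ there is only one Bob, so the factor $2$ disappears.
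\end{proof}

\subsection{What Two Bobs Learn from the Probe}

The next lemma removes $\am$ from (\ref{team}). It is here that Willie is compared with two copies of Bob.

\begin{Lemma}\label{Lprobe}
Suppose that all main link slots precede all side link slots. Then every state satisfies
\begin{equation}
D(B_1B_2)+\am\le C(b+\Delta+\as).
\end{equation}
\end{Lemma}

\begin{proof}
Write $T=(B_1,B_2)$ and $\xi=\xm_1+\xm_2$. Let $Y$ be the pair of vectors that the Bobs receive during the probe. Add a further observation $Y'=\sqrt{\sigma-2}\,\xi+G$.

\emph{Step 1: the probe observations.} Under $P^{2,2}$, the probes $\xm_1,\xm_2$ are independent, and $Y$ is $(\xi,\xi)$ plus independent standard Gaussian noise. By data processing, the law of $(\xm_1,\xm_2,Y,Y')$ under $R$ has divergence at most $\Delta$ from its law under $P^{2,2}$. In the latter law, replace the distribution of each probe by its distribution under $\bar P$. This cannot increase the divergence, because these are the actual marginals under $R$.

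After the replacement, $(\xi,\xi,\sqrt{\sigma-2}\,\xi)$ is an isometric image of a sum of two independent copies of the hidden vector $\sqrt\sigma\,\xm$. Lemma~\ref{Lhidden} therefore gives
\begin{equation}\label{step1}
D(Y)+D(Y'|Y)=D(Y,Y')\le C(b+\Delta).
\end{equation}

\emph{Step 2: the whole views.} Expand $D(T)$ by the chain rule, taking first $Y$, then the Bobs' private variables, and then the side link slots. The private variables contribute at most $\Delta$, since they are independent of $Y$ under $P^{2,2}$. By the counterpart of (\ref{slot}) for the Bobs, the side link slots contribute at most $2\Delta+8\as$. Thus $D(T)\le D(Y)+3\Delta+8\as$, and (\ref{step1}) gives the required bound on $D(T)$.

\emph{Step 3: the conditional mean.} Let $(A_3,A_4)$ be a conditionally independent copy of $(A_1,A_2)$ given $T$. Denote the resulting law by $\tilde R$, and put $\xi'=\xm_3+\xm_4$. Then $\E\ip{\xi}{\xi'}=4\am$, and (\ref{dens}) yields
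\begin{equation}\label{big}
D(\tilde R\|P^{4,2})=2\Delta-D(T)+8\am+8\as .
\end{equation}
Under $P^{4,2}$, the vectors $\xi,\xi'$ are independent, and $Y$ is $(\xi+\xi',\xi+\xi')$ plus independent noise. The same expansion for these three variables alone gives
\begin{equation}\label{small}
D\big(\tilde R_{\xi\xi'Y}\,\|\,P^{4,2}_{\xi\xi'Y}\big)=2D\big(R_{\xi Y}\,\|\,P^{2,2}_{\xi Y}\big)-D(Y)+I(\xi;\xi'|Y)+8\am .
\end{equation}
By data processing, (\ref{small}) is at most (\ref{big}), and $D(Y)\le D(T)$. The terms $8\am$ cancel, leaving
\[
I(\xi;\xi'|Y)\le2\Delta+8\as .
\]
Finally, apply Lemma~\ref{Loverlap} to $\sqrt{\sigma-2}\,\xi$ and $\sqrt{\sigma-2}\,\xi'$, conditionally on $Y$. This gives
\[
4(\sigma-2)\am\le2I(\xi;\xi'|Y)+2D(Y'|Y),
\]
and (\ref{step1}) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

We first show that two Alices can predict very little of Bob's signal. For $\rho$ small in terms of $r$, we claim that
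\begin{equation}\label{claim}
\beta_0\le C\rho\,(b+\Delta_0).
\end{equation}

To prove (\ref{claim}), delete the final block from the protocol and from Bob's view, and replace $\bar P$ and $R_0$ by their marginals. This leaves $\beta_0$ unchanged, does not increase $\Delta_0$, and preserves (\ref{hid})--(\ref{ov}). Lemma~\ref{Lprobe} now applies.

Obtain a state $R_1$ from $R_0$ by adding a conditionally independent copy of $B$ given $(A_1,A_2)$. By (\ref{dens}),
\begin{equation}\label{R1}
\Delta(R_1)\le2\Delta_0+2\beta_0,\qquad q_v(R_1)=\beta_0,\qquad q_x(R_1)\ge0 .
\end{equation}
The last inequality holds because $A_1,A_2$ are i.i.d.\ given Bob's original view. Continue by copying the two parties in turn:
\[
R_{k+1}=\begin{cases}\mathcal AR_k,&k\text{ odd},\\ \mathcal BR_k,&k\text{ even},\end{cases}
\qquad
e_k=\begin{cases}\as(R_k),&k\text{ odd},\\ \beta(R_k),&k\text{ even}.\end{cases}
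\]
Set $e_0=\beta_0$, $d_k=b+\Delta(R_k)$ and $s_k=d_k+e_k$.

By (\ref{copy}), $q_x$ and $q_v$ stay nonnegative and $H$ does not increase. It follows from (\ref{Delta}) that an odd step increases $\Delta$ by at most $2\am+2\as$, and an even step by at most $2\beta$. With Lemma~\ref{Lprobe}, this gives
\begin{equation}\label{fwd}
d_{k+1}\le Cs_k,\qquad k\ge1 .
\end{equation}
For odd $k$, $e_k$ equals $\E\ip{\xs_1}{\xs_2}$ under $R_{k+1}$, which we bound by (\ref{os}) and Lemma~\ref{Lteam}. For even $k$, it equals $\E\ip{\bm v_1}{\bm v_2}$ under $R_{k+1}$, which we bound by (\ref{ov}) and Lemma~\ref{Lprobe}. In both cases,
\begin{equation}\label{bwd}
e_k\le C\rho\,s_{k+1},\qquad k\ge0 .
\end{equation}

Take the same $C$ in (\ref{fwd}) and (\ref{bwd}), and let $\lambda=1/(4C)$. The sequence $(s_k)$ is bounded, because the inputs are bounded and $H(R_k)\le H(R_1)$. Hence $\Sigma=\sum_{k\ge1}\lambda^ks_k$ is finite. Summing the two recursions, we find that for $\rho\le1/(16C^2)$,
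\[
\Sigma\le\lambda d_1+C\lambda\Sigma+\frac{C\rho}{\lambda}\Sigma\le\lambda d_1+\frac12\Sigma .
\]
Therefore $s_1\le2d_1$. By (\ref{bwd}) and (\ref{R1}), $\beta_0\le2C\rho\,(b+2\Delta_0+2\beta_0)$. Since $4C\rho\le1/4$, this proves (\ref{claim}).

Return to the whole protocol. Lemma~\ref{Lteam} and (\ref{claim}) give $D_0\le(1+\sqrt{C\rho})^2(b+\Delta_0)$. From (\ref{start}), (\ref{om}) and (\ref{os}), we have $\Delta_0\le(\kappa+4\rho)D_0+b$. Thus
\[
D_0\le(1+\sqrt{C\rho})^2(\kappa+4\rho)\,D_0+b .
\]
Because $\kappa<1$, we can choose $\rho_0$, depending only on $r$, so that the coefficient of $D_0$ is at most $(1+\kappa)/2$ for $\rho\le\rho_0$. As $D_0$ is finite, we conclude that $\log(p_0M)\le D_0\le2b/(1-\kappa)$. \hfill$\square$

\section{Achievability Bounds with One Reply}

The protocols of this section have three passes. Alice sends pulses at a few random positions. Bob cannot tell which positions these are, so he echoes every position at which his observation is large, and he puts a key in the signs of the echoes. Almost all echoes are caused by noise. Alice reads only the positions that she chose, where echoes are much more frequent. She then uses the key to send the message.

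\subsection{The Final Block}

By the Gilbert--Varshamov argument, there are at least $e^{m/8}$ words $\bm h_1,\bm h_2,\ldots\in\{\pm1\}^m$ with pairwise Hamming distance at least $m/4$.

\begin{Lemma}\label{Lfinal}
Let $K,M\le e^{m/8}$ and $E>0$. There are codewords $\bm c_{s,w}\in\mathbb R^m$, for $s\le K$ and $w\le M$, with $\|\bm c_{s,w}\|^2=E$ and the following properties. A receiver who knows $s$ decodes $w$ with maximal error probability at most $Me^{-E/8}$, and
\begin{equation}\label{final}
\frac1{(KM)^2}\sum_{s,w,s',w'}e^{\ip{\bm c_{s,w}}{\bm c_{s',w'}}/r}\le\frac{e^{E/r}}K+\exp\frac{E^2}{2r^2m}.
\end{equation}
\end{Lemma}

\begin{proof}
Draw independent uniform words $\bm g_s\in\{\pm1\}^m$. Let $\bm c_{s,w}$ be $\sqrt{E/m}$ times the coordinatewise product of $\bm g_s$ and $\bm h_w$. Codewords with the same $s$ are at distance at least $\sqrt E$, so the union bound gives the error estimate. In (\ref{final}), terms with $s=s'$ are at most $e^{E/r}$. The other terms have mean $\cosh^m(E/(rm))\le\exp(E^2/(2r^2m))$. Hence some realization satisfies (\ref{final}).
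\end{proof}

\subsection{Probe and Echo}

\begin{Theorem}\label{T3}
Let $r>1/2$, $\rho>0$ and $0<\nu<(2r-1)/(4r+2)$. There are probe protocols of blocklength $n$, whose discussion is a single reply by Bob, such that $\log M\ge n^\nu$ and both the maximal error probability and $\chi^2(\PP_1\|\PP_0)$ tend to zero as $n\to\infty$.
\end{Theorem}

\begin{proof}
Choose $r'\in(1/2,r)$ and exponents such that
\[
\nu<\nu_1<\nu_2<\nu_3<\nu_*\triangleq\frac12-\frac1{2r'+1}.
\]
Let $m=\lfloor n/3\rfloor$, $M=\lceil\exp(n^\nu)\rceil$, $E=m^{\nu_1}$ and $K=\lceil\exp(m^{\nu_2})\rceil$. With $Q$ the Gaussian tail function, put
\[
\Lambda=\sqrt{\log m},\qquad a=\frac{2r'}{2r'+1},\qquad p=\frac{m^{-1/2-a^2/(2r')}}{\Lambda},\qquad \zeta=Q\big((1-a)\Lambda\big).
\]
The protocol has three blocks of length $m$.
\begin{enumerate}
\item Alice marks each position independently with probability $p$. She sends $a\Lambda$ at marked positions and $0$ elsewhere.
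\item Bob draws $S$ uniformly from $\{1,\dots,K\}$. He sends $h_{S,i}$ at each position $i$ where he received more than $\Lambda$, and $0$ elsewhere.
\item Alice finds the index $\hat S$ that maximizes $\sum_{i\text{ marked}}y_{A,i}h_{s,i}$ over $s\le K$. She sends $\bm c_{\hat S,W}$, and Bob decodes using $S$.
\end{enumerate}

\emph{Reliability.} A marked position is echoed with probability $\zeta$. Given $S$, the variables $X_i=1_{\{i\text{ marked}\}}y_{A,i}h_{S,i}$ are i.i.d., and
\[
\E e^{-\zeta X_i/2}=1-p+pe^{\zeta^2/8}\big(1-\zeta(1-e^{-\zeta/2})\big)\le1-p+pe^{-\zeta^2/8}\le e^{-p\zeta^2/16}.
\]
A wrong index can win only if $\sum X_i\le0$, where the sum runs over the at least $m/4$ positions at which its word differs from $\bm h_S$. Since $mp\zeta^2=m^{\nu_*+o(1)}$, for large $m$ we have
\begin{equation}\label{keyerr}
\PP[\hat S\ne S]\le Ke^{-mp\zeta^2/64}\le\exp(-m^{\nu_3}).
\end{equation}
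Also $Me^{-E/8}\to0$, so the maximal error probability vanishes.

\emph{Covertness.} Consider two independent runs, and let $\Omega$ be the contribution of the first two blocks to $\ip{\Theta}{\Theta'}$. Put $t=r/r'>1$. A position contributes only if it is marked in both runs or echoed in both runs. The echo probability is at most $p+Q(\Lambda)\le2/(\Lambda\sqrt m)$. Hence, for all values of the two keys,
\begin{equation}\label{Omega}
\E[e^{t\Omega}\mid S,S']\le\Big(1+e^{t/\rho}\Big(p^2m^{a^2/r'}+\frac4{m\Lambda^2}\Big)\Big)^m\le\exp\frac{5e^{t/\rho}}{\log m}\to1 .
\end{equation}
Split the expectation in (\ref{chi}) according to whether both keys are decoded correctly. If they are, the contribution is at most $1+o(1)$, by (\ref{Omega}) and (\ref{final}). Otherwise, H\"older's inequality and (\ref{keyerr}) bound the contribution by
\[
(1+o(1))\,e^{E/r}\big(2\exp(-m^{\nu_3})\big)^{1-1/t}\to0 .\qedhere
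\]
\end{proof}

Under TVD, a sparser probe and a stronger echo reach the boundary and cross it.

\begin{Theorem}\label{T4}
For every $\rho>0$ there is $r_0=r_0(\rho)<1/2$ with the following property. For all $r\ge r_0$, all $M$, all $\epsilon,\delta>0$ and all sufficiently large $n$, some probe protocol with a single reply carries $M$ messages with maximal error probability at most $\epsilon$ and $V_T(\PP_1,\PP_0)\le\delta$.
\end{Theorem}

The proof is in Appendix B.

\section{Application in Covert Communication}

Let $M^*_{\mathrm{p}}(n,\epsilon,\delta)$ be the supremum of $M$ over probe protocols under the TVD constraint. Let $M^*_{\chi}(n,\epsilon,\delta)$ be the supremum over all protocols under the $\chi^2$ constraint. Theorems~\ref{T1}--\ref{T4} give the following characterization.

\begin{Corollary}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\epsilon,\delta>0$ and $\epsilon+\delta<1$. Then $M^*_{\mathrm p}(n,\epsilon,\delta)$ is unbounded in $n$ for every $\rho>0$ if and only if $r\ge1/2$.
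\item[(b)] Let $0<\epsilon<1$ and $\delta>0$. If $r>1/2$, then $M^*_\chi(n,\epsilon,\delta)$ is unbounded in $n$ for every $\rho>0$. If $r<1/2$, it is bounded for all sufficiently small $\rho$.
\end{enumerate}
\end{Corollary}

\begin{Remarks}
\leavevmode
\begin{itemize}
\item The equal-noise channel of \cite{Yu} lies 3 dB inside the feasible range. With one reply on any side link, it carries $n^\nu$ covert nats for every $\nu<1/6$, using a public codebook and no key. We do not claim that this exponent is optimal.
\item The converse uses the message only as a function of both views that has large entropy under $\bar P$. It therefore applies equally to a message from Bob to Alice, and to agreement on a uniformly distributed key, even when no secrecy is required.
\item By Theorem~\ref{T4}, any valid choice of $\rho_0(r)$ in Theorem~\ref{T1} tends to zero as $r\uparrow1/2$. For a fixed side link, the TVD threshold of probe protocols is strictly below $1/2$, and it converges to $1/2$ as $\rho\to0$.
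\end{itemize}
\end{Remarks}

\section{Conclusion}

We determined how strong an adversary two parties can face when they start with no key and may discuss only over an arbitrarily weak covert link. The limit is a 3 dB advantage on the main link. This is proved under TVD for probe protocols with any number of discussion rounds, and under $\chi^2$ for all protocols. Two questions remain open. One is whether repeated adaptive use of the main link can succeed under TVD, for every side link, when $1/4\le r<1/2$. The other is the exact threshold for a fixed side link.

\appendices

\section{Proof of Theorem~\ref{T2}}

In both cases we first arrange that (\ref{om})--(\ref{ov}) hold with some $\kappa<1/2$ that depends only on $r$.

In case (b), take $4<\sigma<1/r$ in Section~\ref{SA}. In case (a), omit the condition $\Theta\in\mathsf U$ from $\mathsf F$ and take $p_0=(1-\epsilon)/2$. Let $\theta$ be any of the three components of $\Theta$ in (\ref{theta}). By (\ref{chi}) and data processing, two independent copies drawn from $\bar P$ satisfy $\E e^{\ip{\theta}{\theta'}}\le(1+\delta)/p_0^2$. Then (\ref{DV}) gives (\ref{om})--(\ref{ov}) with $\kappa=r$.

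Consider the set of all laws of $(A_1,A_2,B_1,B_2)$ in which every pair $(A_i,B_l)$ has law $\bar P$. It is convex and closed in total variation. Adding to $R_0$ a conditionally independent copy of $B$ given $(A_1,A_2)$ produces a member with
\[
H=2D(A_1A_2B)-D_0\le4J-\log M+b .
\]
On a convex set that is closed in total variation, a divergence that is finite somewhere has a unique minimizer \cite[Thm.~2.1]{Csiszar}. Let $R$ be the minimizer of $H$. By uniqueness, $R$ is invariant under both exchanges, so it is a state. By minimality, both conditional mutual informations in (\ref{copy}) vanish. Hence $q_x=\am+\as$ and $q_v=\beta$.

With $q=q_x+q_v$, identity (\ref{Delta}) gives
\begin{equation}\label{last}
0\le\Delta\le2q-\log M+b .
\end{equation}
From (\ref{ov}) and Lemma~\ref{Lteam},
\[
q_v\le4\rho\,(2\Delta+8q_x+b)\le48\rho\,(q+b).
\]
Lemma~\ref{Lteam} then gives $D(A_1A_2)\le(\sqrt2+14\sqrt\rho)^2(q+b)$. Adding (\ref{om}), (\ref{os}) and the bound on $q_v$, we obtain
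\[
q\le\Big[(\kappa+4\rho)\big(\sqrt2+14\sqrt\rho\big)^2+48\rho\Big](q+b)+(\kappa+4\rho)\,b .
\]
The bracket tends to $2\kappa<1$ as $\rho\to0$. For $\rho\le\rho_0(r)$, the finite number $q$ is therefore bounded in terms of $(r,\epsilon,\delta)$. By (\ref{last}), so is $\log M$. \hfill$\square$

\section{Proof of Theorem~\ref{T4}}

We first send one bit from Bob to Alice. For a small $u>0$, put
\[
a=\frac{1-1.1u}{\sqrt2},\qquad \tau=a+0.96u,\qquad w=0.28u .
\]
Then $u^2-(\tau-a)^2=w^2$ and $\tau^2>1/2+u/4$. If $u$ is small enough in terms of $\rho$, the inequalities
\begin{equation}\label{conds}
\frac{a^2}r<(1-u)^2,\qquad\frac{u^2}\rho<\tau^2-\frac12,\qquad\frac{a^2}r+\frac{u^2}\rho<(1-w)^2
\end{equation}
hold at $r=1/2$. Fix such a $u<1/2$. Since the inequalities are strict, they hold for all $r\ge r_0$, for some $r_0<1/2$.

Use two blocks of length $m$, and let $\Lambda=\sqrt{2\log m}$. Alice marks positions independently with probability $m^{-1+u^2}$ and sends $a\Lambda$ there. Wherever Bob receives more than $\tau\Lambda$, he sends $\pm u\Lambda$, the sign being his bit. Alice outputs the sign of the observation of largest magnitude among her marked positions.

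\emph{Reliability.} Consider the marked positions at which Alice's observation has magnitude above $1.1u\Lambda$. The expected number of these with the wrong sign is at most $m^{u^2}Q(1.1u\Lambda)\to0$. The number with the correct sign is binomial, with mean at least
\[
m^{u^2}Q(0.96u\Lambda)\,Q(0.1u\Lambda)=m^{w^2-0.01u^2+o(1)}\to\infty .
\]
Hence the error probability vanishes.

\emph{Covertness.} Given the bit, Willie's $m$ pairs of observations are i.i.d. The density of one pair with respect to $\gamma$ is $1+\sum_{j=1}^3p_j(\ell_j-1)$. Here $\ell_j$ is the likelihood ratio of a shift with squared norm $s_j\Lambda^2$, and $p_j\le m^{-b_j}$. The three cases are listed below, together with exponents $k_j\in(1,2]$:
\[
\begin{array}{l|ccc}
 & b_j & s_j & k_j\\ \hline
\text{marked only} & 1-u^2 & a^2/r & 1/(1-u)\\
\text{echoed only} & \tau^2 & u^2/\rho & 2\\
\text{marked and echoed} & 1-w^2 & a^2/r+u^2/\rho & 1/(1-w)
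\end{array}
\]
The function $\phi(x)=(1+x)\log(1+x)-x$ is convex. For each $k\in(1,2]$, it is at most a constant times $|x|^k$ on $[-1,\infty)$. Also $\E_\gamma|\ell_j-1|^k\le2m^{k(k-1)s_j}$. For large $m$, the divergence of Willie's observation from noise is therefore at most
\[
\frac m3\sum_{j=1}^3\E_\gamma\,\phi\big(3p_j(\ell_j-1)\big)=O\Big(\sum_{j=1}^3m^{1-k_jb_j+k_j(k_j-1)s_j}\Big).
\]
The inequalities (\ref{conds}) say exactly that the three exponents are negative. So the divergence tends to zero for each value of the bit.

\emph{The message.} Given $M,\epsilon,\delta$, choose $E$ with $Me^{-E/8}<\epsilon/2$, and then an integer $l$ with $e^{E/r}2^{-l}<\delta^2$. Run $l$ copies of the one-bit protocol in parallel to convey a uniform key $S$ with $K=2^l$ values. Alice then sends the codeword $\bm c_{\hat S,W}$ of Lemma~\ref{Lfinal}.

As $m\to\infty$, replacing $\hat S$ by $S$ changes the error probability and Willie's law by $o(1)$. For each value of $S$, Pinsker's inequality shows that his first two blocks are within $o(1)$ of noise in TVD. By (\ref{chi}) and (\ref{final}), the last block has $\chi^2$ divergence at most $\delta^2+o(1)$ from noise. Hence $V_T(\PP_1,\PP_0)\le\delta/2+o(1)$. Fixing a large $m$ and inserting silent slots covers all larger blocklengths. \hfill$\square$

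\end{document}
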